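# Approximate solutions of high-dimensional Hamilton–Jacobi–Bellman PDEs: sharp equivalences for controlled diffusions and measures on path space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nüsken and Richter showed that a solution of a Hamilton–Jacobi–Bellman equation with quadratic Hamiltonian also solves an optimal control problem, a forward-backward SDE, a conditioning problem and a zero-variance sampling problem. We extend their theorem from exact solutions to Lipschitz controls at any distance from the optimum. We bound all Rényi divergences between the controlled and the optimal path measure from both sides in terms of the excess cost. The constants are norms of two operators on $L^2(0,T)$ and depend neither on the dimension nor on the size of the controls. In particular, the on-policy log-variance loss is equivalent to the excess cost, with optimal constants, and we find the exact threshold below which the importance sampling variance must be finite. We also prove robustness of the log-variance estimator without any product structure, and show that it can fail for uncontrolled sampling.

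## 1 Introduction

Hamilton–Jacobi–Bellman (HJB) equations arise in stochastic control, in rare event simulation and in sampling. In high dimensions they are often solved by training a neural network on simulated trajectories [13]. When the Hamiltonian is quadratic, the trajectories are those of a controlled diffusion

$$dX^u_t=(b+\sigma u)(X^u_t,t)\,dt+\sigma(X^u_t,t)\,dW_t,\qquad X^u_0=x_{\rm init},\tag{1.1}$$

and the control $u$ is updated by gradient descent on a loss function.

Nüsken and Richter [NR] gave a common framework for these methods. It rests on their Theorem 2.2, by which a single control $u^*$ solves five different problems. Each problem suggests a loss that vanishes at $u^*$. They singled out the *log-variance loss*, whose estimator is robust at $u^*$ and under tensor products.

An algorithm never returns $u^*$ itself. One therefore needs to know whether a nearly exact solution of one problem nearly solves the others, with constants that remain bounded as the dimension grows. We prove that this is so under Lipschitz conditions. For example, if $J$ is the cost and $S$ is the log-variance loss sampled along $X^u$, then

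$$\frac{S}{2K_u^2}\;\le\; J(u)-J(u^*)\;\le\;\frac{K_*^2\,S}{2}.\tag{1.2}$$

The constants $K_u$ and $K_*$ are explicit, independent of the dimension and optimal. No convexity, short horizon or closeness to $u^*$ is assumed.

### 1.1 Contributions and overview

1. We prove a quantitative form of [NR, Theorem 2.2] for all five problems (Theorem 2.3). It allows unbounded controls and state-dependent or degenerate noise.
2. We show that its main constants cannot be improved (Proposition 3.1).
3. We quantify the role of the control used for sampling. Without control, the loss can be exponentially small in the dimension while the excess cost grows linearly (Proposition 4.3).
4. We extend the stability analysis of [NR] to interacting systems and to controls far from $u^*$ (Section 5). Both extensions are posed as open directions in [NR, Section 7].

Section 2 contains the main theorem and a discussion of earlier work. Section 3 treats sharpness. Sections 4 and 5 concern infinite and finite batch size, and Section 6 concludes. Apart from that of the main theorem, proofs are given in the appendix.

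## 2 Five problems and their errors: quantitative connections and equivalences

Fix $T>0$ and $x_{\rm init}\in\mathbb R^d$, and let $W$ be an $m$-dimensional Brownian motion. We often omit time arguments. For a process $a$ we write $\|a\|^2=\mathbb E\int_0^T|a_t|^2dt$. Given running and terminal costs $f$ and $g$, set

$$\mathcal W(X)=\int_0^Tf(X_t,t)\,dt+g(X_T),\qquad \mathcal Z=\mathbb E\,e^{-\mathcal W(X^0)}.$$

**Assumption 1.** The functions $b,\sigma,f,g$ are continuous, and $b,\sigma$ are locally Lipschitz in $x$, uniformly in $t$. The matrix $\sigma(x,t)\in\mathbb R^{d\times m}$ has rank $m$, and its operator norm is at most a continuous function $\bar\sigma(t)$. The uncontrolled process $X^0$ does not explode, and $\mathcal Z<\infty$.

This is assumed throughout. A continuous control $u:\mathbb R^d\times[0,T]\to\mathbb R^m$ belongs to $\mathcal U$ if it is locally Lipschitz in the same sense, $X^u$ does not explode, and $\|u(X^u)\|<\infty$. The setting of [NR] is a special case. We write $\mathbb P^u$ for the law of $X^u$, put $\mathbb P=\mathbb P^0$, and define the target measure by $d\mathbb Q=\mathcal Z^{-1}e^{-\mathcal W}d\mathbb P$.

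### 2.1 Control, conditioning and sampling

We recall the problems of [NR] and attach an error to each.

**Problem 1 (Optimal control).** Minimise $J(u)=\mathbb E\,\mathcal W(X^u)+\frac12\|u(X^u)\|^2$ over $\mathcal U$. The error is $J(u)-\inf J$.

**Problem 2 (HJB equation).** Let $L$ be the generator of $X^0$. For $U\in C^{2,1}(\mathbb R^d\times[0,T])$ put
$$R_U=(\partial_t+L)U-\tfrac12|\sigma^\top\nabla U|^2+f.$$
Solve $R_U=0$ with $U(\cdot,T)=g$. If $u=-\sigma^\top\nabla U\in\mathcal U$, the error is the accumulated residual
$$\mathcal R=\int_0^TR_U(X^u_t,t)\,dt+g(X^u_T)-U(X_T^u,T).$$

**Problem 3 (Forward-backward SDE).** Fix a forward control $v\in\mathcal U$ and let
$$Y^{u,v}_T=y_0-\int_0^T\big(f+u\cdot v-\tfrac12|u|^2\big)(X^v_t,t)\,dt-\int_0^Tu(X^v_t,t)\cdot dW_t .$$
Find $(y_0,u)$ with $Y_T^{u,v}=g(X^v_T)$. The error is the log-variance loss
$$S_v(u)=\inf_{y_0}\mathbb E|Y^{u,v}_T-g(X^v_T)|^2 .$$
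We write $S=S_u(u)$ for the on-policy choice $v=u$, which is the one used in the algorithms of [NR].

**Problem 4 (Conditioning).** Find $u$ with $\mathbb P^u=\mathbb Q$. The errors are
$$H=\mathrm{KL}(\mathbb P^u|\mathbb Q),\qquad H'=\mathrm{KL}(\mathbb Q|\mathbb P^u),\qquad \mathrm{TV}=\sup_A|\mathbb P^u(A)-\mathbb Q(A)|.$$

**Problem 5 (Variance minimisation).** Minimise the squared relative error
$$\delta(u)^2=\mathcal Z^{-2}\,\mathrm{Var}_{\mathbb P^u}\Big(e^{-\mathcal W}\frac{d\mathbb P}{d\mathbb P^u}\Big).$$

All these errors can be expressed through
$$\ell=\log\frac{d\mathbb P^u}{d\mathbb Q},\qquad \Lambda(\theta)=\log\mathbb E_{\mathbb P^u}e^{-\theta\ell},\qquad\theta\in\mathbb R.$$
The quotient $\Lambda(\theta)/(\theta-1)$ is the Rényi divergence of order $\theta$ of $\mathbb Q$ from $\mathbb P^u$.

**Lemma 2.1 (Exact identities).** *For $u,v\in\mathcal U$, the measures $\mathbb P^u,\mathbb P^v,\mathbb Q$ are equivalent, and*
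$$J(u)+\log\mathcal Z=H,\qquad S_v(u)=\mathrm{Var}_{\mathbb P^v}(\ell),\qquad 1+\delta(u)^2=e^{\Lambda(2)}.$$
*In the setting of Problem 2, $\ell(X^u)=\mathcal R+U(x_{\rm init},0)+\log\mathcal Z$.*

If $V$ solves Problem 2 and $u^*=-\sigma^\top\nabla V\in\mathcal U$, then the corresponding $\ell$ is constant, hence zero. Thus $\mathbb P^{u^*}=\mathbb Q$, and this equality makes the errors in Problems 1, 3, 4 and 5 vanish. This is, in substance, [NR, Theorem 2.2], and we claim no novelty for it. Our subject is the case $H>0$.

### 2.2 The main theorem

Fix $u,u^*\in\mathcal U$ with $\mathbb P^{u^*}=\mathbb Q$, and write $\Delta=u-u^*$.

**Assumption 2.** There are continuous functions $\lambda\ge0$, $\kappa_u$ and $\kappa_{u^*}$ on $[0,T]$ such that, for all $x,y,t$,
$$|\Delta(x,t)-\Delta(y,t)|\le\lambda(t)|x-y|$$
and, for all $w,w'\in\{u,u^*\}$,
$$\begin{aligned}(x-y)\cdot\big[b(x)-b(y)+\sigma(y)(w(x)-w(y))&+(\sigma(x)-\sigma(y))w'(x)\big]\\&+\tfrac12|\sigma(x)-\sigma(y)|_F^2\le\kappa_w|x-y|^2.\end{aligned}\tag{2.1}$$

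Here $|\cdot|_F$ is the Frobenius norm. If $\sigma$ does not depend on $x$, then (2.1) says only that $b+\sigma w$ is one-sided Lipschitz with constant $\kappa_w$, which may have either sign.

**Definition 2.2.** For a continuous function $\kappa$, define a Volterra operator on $L^2(0,T)$ and a constant by
$$(\mathcal V_\kappa h)(t)=\lambda(t)\int_0^te^{\int_s^t\kappa}\,\bar\sigma(s)h(s)\,ds,\qquad K(\kappa)=\|I+\mathcal V_\kappa\|_{L^2\to L^2}\ge1 .$$
Put $K_u=K(\kappa_u)$ and $K_*=K(\kappa_{u^*})$. For $c>0$ let
$$\Gamma_c(\theta)=\frac{\theta(\theta-1)}{1-\theta+c\theta}=-\theta+\frac{c\theta^2}{1-\theta+c\theta}$$
when $1-\theta+c\theta>0$, and let $\Gamma_c(\theta)=+\infty$ otherwise.

**Theorem 2.3 (Quantitative connections and equivalences).** *Under Assumption 2,*
$$H=J(u)-J(u^*)=\tfrac12\|\Delta(X^u)\|^2<\infty,\tag{2.2}$$
*and the following statements hold, with the convention $0\cdot\infty=0$.*

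*1. The function $\Lambda$ satisfies*
$$H\,\Gamma_{K_*^{-2}}(\theta)\le\Lambda(\theta)\le H\,\Gamma_{K_u^2}(\theta)\qquad(\theta\le1),\tag{2.3}$$
$$H\,\Gamma_{K_u^2}(\theta)\le\Lambda(\theta)\le H\,\Gamma_{K_*^{-2}}(\theta)\qquad(\theta\ge1).\tag{2.4}$$

*2. The errors in Problems 2–5 are related to the excess cost $H$ as follows.*

*(a) Forward-backward SDE:*
$$2K_*^{-2}H\le S\le2K_u^2H.$$

*(b) HJB equation: if $u=-\sigma^\top\nabla U$, then (a) holds with $\mathrm{Var}\,\mathcal R$ in place of $S$, and*
$$0\le U(x_{\rm init},0)+\mathbb E\mathcal R-J(u^*)\le\tfrac12K_*^2\,\mathrm{Var}\,\mathcal R.$$

*(c) Conditioning:*
$$K_u^{-2}H\le H'\le K_*^2H,\qquad H\le(1+K_u)^2\log\frac1{1-\mathrm{TV}}.$$

*(d) Variance minimisation:*
$$\frac{2H}{2K_u^2-1}\le\log\big(1+\delta(u)^2\big)\le\frac{2K_*^2H}{2-K_*^2},$$
*where the upper bound requires $K_*<\sqrt2$.*

**Remark 2.4 (Size of the constants).** For constant $\lambda,\kappa,\bar\sigma$, Young's inequality gives
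$$K(\kappa)\le1+\lambda\bar\sigma\int_0^Te^{\kappa t}dt.$$
This is bounded in $T$ if $\kappa<0$. For $\kappa=0$ one has $K\le1+2\lambda\bar\sigma T/\pi$. If $\sigma$ does not depend on $x$, then $\kappa_{u^*}$ does not depend on $u$, so $K_*$ grows at most linearly with the Lipschitz constant of $u$.

**Remark 2.5 (Scope).** Assume the hypotheses of [NR, Theorem 2.2(1)] and let $b$ be Lipschitz. Then Assumption 2 holds for every bounded Lipschitz $u$. It holds for every Lipschitz $u$ if $\sigma$ does not depend on $x$. Taking independent copies of a system leaves $\lambda,\kappa_w,\bar\sigma$ unchanged, but the theorem does not require independence.

**Example 2.6 (A computable error bound).** Let $b(x)=Ax$ with $A+A^\top\le0$, and let $\sigma=I$ and $f=0$. Let $g$ be smooth with $0\le\nabla^2g\le\beta I$. Problem 2 is solved by
$$V(x,t)=-\log\mathbb E\exp\big(-g(e^{A(T-t)}x+\eta_t)\big)$$
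with $\eta_t$ Gaussian. Prékopa's theorem [21] shows that $V$ is convex in $x$. Differentiating twice and dropping a covariance term gives $\nabla^2V\le\beta I$. We may therefore take $\kappa_{u^*}=0$ and $\lambda=\mathrm{Lip}(u)+\beta$. In every dimension,
$$J(u)-J(u^*)\le\tfrac12\Big(1+\tfrac{2T}{\pi}\big(\mathrm{Lip}(u)+\beta\big)\Big)^2S .$$

The proof of the theorem uses the following coupling twice. It is established in Appendix A.1.

**Lemma 2.7 (Coupling).** *Under Assumption 2, the identities (2.2) hold. On any filtered probability space with a Brownian motion $W$, let $X=X^u$. Let $w\in\{u,u^*\}$, and let $e$ be progressively measurable with $\|e\|<\infty$. Then*
$$dY=b(Y)\,dt+\sigma(Y)\big[\big(w(Y)+(u-w)(X)+e\big)dt+dW\big],\qquad Y_0=x_{\rm init},\tag{2.5}$$
*has a unique solution on $[0,T]$, and*
$$\big\|\,|e|+|\Delta(X)-\Delta(Y)|\,\big\|\le K(\kappa_w)\|e\|.\tag{2.6}$$
*Put $a=e+(u-w)(X)-(u-w)(Y)$, and let $\mu$ be the law of $Y$. Then $\ell\in L^1(\mu)$ and*
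$$\mathrm{KL}(\mu|\mathbb P^u)\le\tfrac12\|a\|^2,\qquad\mathbb E_\mu\ell=\tfrac12\|a+\Delta(Y)\|^2-\tfrac12\|a\|^2.\tag{2.7}$$

*Proof of Theorem 2.3.* If $H=0$, then $\ell=0$ and all claims are immediate. Let $H>0$. Completing the square shows that, when $1-\theta+c\theta>0$,
$$H\,\Gamma_c(\theta)=\max_{y\in\mathbb R}\Big[-\theta y^2-\frac{1-\theta}{c}\big(y-\sqrt H\big)^2\Big].\tag{2.8}$$

*Step 1: the upper bound in (2.3).* Fix $\theta\le1$ with $\Gamma_{K_u^2}(\theta)<\infty$. For $j\in\mathbb N$ let $F_j=\min(-\theta\ell,j)$, and let $\mu$ be the probability measure proportional to $e^{F_j}\mathbb P^u$. Its density is positive and bounded. Realise $X^u$ on Wiener space, with Wiener measure $\gamma$ and coordinate process $W$. Set $d\nu=\frac{d\mu}{d\mathbb P^u}(X^u)\,d\gamma$.

By Föllmer's theorem ([11]; see [18, Theorem 2]), there is an adapted process $a$ such that $\widetilde W=W-\int_0^\cdot a\,dt$ is a $\nu$-Brownian motion and
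$$\tfrac12\|a\|^2=\mathrm{KL}(\nu|\gamma)=\mathrm{KL}(\mu|\mathbb P^u)<\infty.$$
Norms in this step are taken under $\nu$.

Let $X$ be the solution of (1.1) driven by $\widetilde W$. Under $\nu$, the process $Y=X^u$ has law $\mu$. It solves (2.5), driven by $\widetilde W$, with $w=u$ and $e=a$. Put
$$x=\|a\|/\sqrt2,\qquad y=\|a+\Delta(Y)\|/\sqrt2 .$$
Since $\|\Delta(X)\|=\sqrt{2H}$, inequality (2.6) gives $|y-\sqrt H|\le K_ux$. By (2.7), $\mathbb E_\mu\ell=y^2-x^2$. Hence
$$\log\mathbb E_{\mathbb P^u}e^{F_j}=\mathbb E_\mu F_j-x^2\le-\theta y^2-(1-\theta)x^2\le-\theta y^2-\frac{1-\theta}{K_u^2}\big(y-\sqrt H\big)^2 .$$
Apply (2.8) and let $j\to\infty$.

*Step 2: the lower bound in (2.3).* We rescale the control error recorded along $X^u$ and feed it into the optimal dynamics as an external input. For $\varepsilon\in\mathbb R$, apply Lemma 2.7 with $w=u^*$ and $e=-\varepsilon\Delta(X)$. Then
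$$a+\Delta(Y)=(1-\varepsilon)\Delta(X),\qquad\tfrac12\|a\|^2\le\varepsilon^2K_*^2H,$$
where the inequality is (2.6). The Gibbs variational inequality and (2.7) give, for $\theta\le1$,
$$\begin{aligned}\Lambda(\theta)&\ge-\theta\,\mathbb E_\mu\ell-\mathrm{KL}(\mu|\mathbb P^u)\\&\ge-\theta(1-\varepsilon)^2H-\tfrac{1-\theta}2\|a\|^2\\&\ge-\theta(1-\varepsilon)^2H-(1-\theta)\varepsilon^2K_*^2H .\end{aligned}$$
Maximise over $\varepsilon$, using (2.8) with $y=(1-\varepsilon)\sqrt H$ and $c=K_*^{-2}$. This is permitted because $1-\theta+c\theta\ge c>0$.

*Step 3: exchanging the controls.* Assumption 2 is symmetric in $u$ and $u^*$. Steps 1 and 2, and the parts of Lemma 2.7 they use, involve $\mathbb Q$ only as the law $\mathbb P^{u^*}$. We may therefore exchange the two controls. This exchanges $H$ with $H'$ and $K_u$ with $K_*$, and replaces $\Lambda(\theta)$ by $\Lambda(1-\theta)$. Since $\Gamma_{1/c}(1-\theta)=c\,\Gamma_c(\theta)$, we obtain $H'<\infty$ and
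$$K_u^2H'\,\Gamma_{K_u^2}(\theta)\le\Lambda(\theta)\le K_*^{-2}H'\,\Gamma_{K_*^{-2}}(\theta)\qquad(\theta\ge0).\tag{2.9}$$

By (2.3), $\Lambda$ is finite, and hence smooth, near $0$. Thus
$$\Lambda(\theta)=-H\theta+\tfrac12S\theta^2+O(\theta^3),\qquad\Gamma_c(\theta)=-\theta+c\theta^2+O(\theta^3).\tag{2.10}$$
Comparing first-order terms in (2.9) gives $K_*^{-2}H'\le H\le K_u^2H'$. This is the first claim of (c). Since $\Gamma_c\ge0$ on $[1,\infty)$, inserting it into (2.9) gives (2.4).

*Step 4: the remaining claims.* Comparing second-order terms in (2.3) by means of (2.10) proves (a). Part (b) follows from (a) and Lemma 2.1, because $J(u^*)=-\log\mathcal Z$. Part (d) is (2.4) at $\theta=2$. Finally, (2.3) gives
$$\Lambda(\theta_0)\le-\frac{H}{(1+K_u)^2},\qquad\theta_0=\frac1{1+K_u}.\tag{2.11}$$
The second claim of (c) follows from $1-\mathrm{TV}=\mathbb E_{\mathbb P^u}\min(1,e^{-\ell})\le e^{\Lambda(\theta_0)}$. ∎

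### 2.3 Relation to previous work

For Problem 3, error bounds in terms of the terminal mismatch go back to Bender and Steiner [5] and Han and Long [14]. The choice $v=u$ couples the control strongly into the forward drift. This lies outside the weak coupling theory of [14, 20], and numerical failures in such problems are reported in [2].

The closest result is that of Bender and Flierl [4, Theorem 3.1]. It covers general strongly coupled systems and time discretisation, which we do not treat. There the loss is multiplied by $C\exp(CK_\rho^4)$, where $K_\rho$ bounds the Euclidean norm of the candidate control. For $d$ comparable coordinates, this norm is of order $\sqrt d$. In the quadratic setting, Theorem 2.3(a) gives a constant that depends on Lipschitz bounds instead, does not grow with $d$, and is optimal.

For discrete samplers, Hu, Chen, Li and Huang [17] bound the symmetric KL divergence by the square root of a squared log-ratio loss, assuming a bounded coverage ratio. Hammar et al. [12] observe that the on-policy log-variance can be reduced by collapsing onto part of the target. Inequality (1.2) limits this effect for Lipschitz controls.

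For Problem 5, the inequality $\log(1+\delta^2)\ge H'$ is classical [1]. Hartmann and Richter [15] express $\delta$ through exponential moments of the control error and derive explicit estimates from pointwise bounds on $|u-u^*|$. At $\theta=2$, (2.9) strengthens the classical lower bound. It also gives an upper bound in terms of the mean square control error.

Our tools are known. The variational representation is due to Föllmer [11] and Boué and Dupuis [7]; see also Lehec [18]. Djellout, Guillin and Wu [8] combined it with synchronous coupling to prove transport inequalities for diffusions. Step 1 is a sharp version of their argument, followed by duality in the manner of Bobkov and Götze [6]. To our knowledge, the reverse bound in Step 2, the resulting two-sided comparison and its sharpness are new.

## 3 Optimality of the constants

The function $\Gamma_c$ describes two distant Gaussian laws whose variances have ratio $c$. Affine controls in one dimension realise both extreme values of $c$.

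**Proposition 3.1 (Sharpness).** *Fix continuous functions $\lambda\ge0$, $\bar\sigma>0$ and $\kappa$, and let $K=K(\kappa)$. Prescribe either $\kappa_u=\kappa$ and $c=K^2$, or $\kappa_{u^*}=\kappa$ and $c=K^{-2}$. In each case there is a one-dimensional problem with affine controls $u_0,u_1,\dots$ that satisfy Assumption 2 with these data, such that*
$$H_n=H_0+\frac{n^2}2,\qquad\Lambda_n(\theta)=\Lambda_0(\theta)+\frac{n^2}2\Gamma_c(\theta)\qquad(n\ge1,\ \theta\in\mathbb R).\tag{3.1}$$
*Consequently, the following parts of Theorem 2.3 are optimal for every choice of the data:*

- *both bounds in (2.3) for $0\le\theta\le1$;*
- *the upper bounds in (2.3) and (2.4) for all $\theta$, including the range in which they are finite;*
- *both constants in (a), and both constants comparing $H'$ with $H$ in (c);*
- *the upper bound in (d) and the threshold $\sqrt2$.*

*If the data are constant and $\kappa\le0$, all four bounds in (2.3) and (2.4) are optimal for every $\theta$.*

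Since $K\to\infty$ as $\lambda\to\infty$, no version of (1.2) holds with constants uniform over $\mathcal U$, even for $d=1$.

**Remark 3.2 (An explicit threshold).** Let $\kappa=0$, let $\lambda,\bar\sigma>0$ be constant, and put $\alpha=\lambda\bar\sigma T$. Then $K^2$ is the maximum of $\int_0^1(y'+\alpha y)^2/\int_0^1y'^2$ over functions with $y(0)=0$. The Euler–Lagrange equations are
$$(K^2-1)y''+\alpha^2y=0,\qquad(K^2-1)y'(1)=\alpha y(1).$$
They give $K=1/\cos\omega$, where $\omega\in(0,\pi/2)$ solves $\omega\tan\omega=\alpha$; compare [19]. So for $\kappa_{u^*}=0$, Assumption 2 guarantees a finite importance sampling variance exactly when $\lambda\bar\sigma T<\pi/4$.

## 4 The log-variance loss at infinite batch size

In this section and the next, Assumption 2 holds and $H>0$. For a bounded vector field $\phi$ we write $[\phi]^2=\int_0^T\sup_x|\phi(x,t)|^2dt$. Theorem 2.3 first yields a bound on the kurtosis of $\ell$.

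**Lemma 4.1 (Fourth moment).** *We have $\mu_4:=\mathbb E_{\mathbb P^u}(\ell-H)^4\le kS^2$, where*
$$k=48K_*^4K_u^4\Big(1+\frac{2K_u^2}H\Big).$$

For $\phi\in C_b^1$ define the directional derivative and its norm by
$$G(\phi)=\frac12\,\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}S_v(u+\varepsilon\phi)\Big|_{v=u},\qquad\|G\|=\sup\{G(\phi):\|\phi(X^u)\|\le1\}.$$
In the setting of [NR], $G$ is also the derivative of $J$ [NR, Proposition 4.3].

**Proposition 4.2 (Size of the gradient).** *We have $\|G\|^2=S$. Hence $J(u)-J(u^*)\le\frac12K_*^2\|G\|^2$, and the constant is optimal.*

This quantifies the absence of spurious critical points anticipated in [NR, Remark 4.5]; see also [9]. Gradient domination is known for linear-quadratic problems [10], and convergence of continuous-time policy gradient methods is studied in [3, 22]. The description of the gradient as a martingale integrand, which we use in the proof, appears in [3].

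Next we consider forward controls other than $u$.

**Proposition 4.3 (The role of the forward control).**

*1. For $v\in\mathcal U$ let $D_v=\mathbb E_{\mathbb P^u}[d\mathbb P^u/d\mathbb P^v]$. Then $D_v\le e^{[u-v]^2}$ if $u-v$ is bounded, and*
$$\frac{H^2}{H+2K_u^2}\le96K_*^6K_u^4\,D_v\,S_v(u).$$

*2. For all large $d$ there is a $d$-dimensional example with $\lambda=\bar\sigma=T=1$ and $\kappa_u=\kappa_{u^*}=0$ in which*
$$H\ge d/48,\qquad0<S_0(u)\le e^{-d/8},$$
*and the kurtosis of $\ell$ under $\mathbb P$ is at least $\frac12e^{d/8}$.*

So an error bound with dimension-free constants persists as long as $D_v$ stays bounded. It fails for the uncontrolled forward process.

## 5 Finite batch size and the variance of estimators

Take $N\ge3$ independent trajectories of $X^u$, and let $\ell_1,\dots,\ell_N$ be the corresponding values of $\ell$. Their unbiased sample variance $\widehat S$ is the log-variance estimator of [NR]. It can be computed without knowing $\mathcal Z$.

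### 5.1 Robustness near and far from $u^*$

Let $\widehat G(\phi)$ be defined like $G(\phi)$, with the estimator in place of the loss. By [NR, Proposition 5.3], its variance vanishes at $u^*$. The following bound applies at every other control.

**Proposition 5.1 (Gradient noise).** *For all $\phi\in C_b^1$,*
$$\mathrm{Var}\,\widehat G(\phi)\le\frac{5+2\log k}{N}\,[\phi]^2\,\|G\|^2 .$$

For bounded $K_u$ and $K_*$, the variance is therefore $O(H\log(1/H)/N)$ as $H\to0$, uniformly in $d$ and in $[\phi]\le1$.

### 5.2 Stability in high dimensions without product structure

The relative error $r$ of an estimator is its standard deviation divided by its mean. Following [NR, Section 5.2], we compare four estimators:

- $\widehat S$, for the log-variance;
- the sample mean of $\ell_i$, for the relative entropy $H$;
- the sample variance of $e^{-\ell_i}$, for $\delta(u)^2$ when this is finite;
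- the sample mean of $-\ell_ie^{-\ell_i}$, for the cross-entropy $H'$.

**Proposition 5.2 (Robustness and non-robustness).**

*1. The log-variance and relative entropy estimators satisfy*
$$Nr_{\log}^2\le k,\qquad Nr_{\rm RE}^2\le2K_u^2/H .$$

*2. The variance and cross-entropy estimators satisfy*
$$Nr_{\rm Var}^2\ge\tfrac14\big(e^{H/K_u^2}-5\big),\qquad Nr_{\rm CE}^2\ge e^{H/(1+K_u)^2}-1 .$$

*3. With probability at least $1-\exp(-\lfloor N/2\rfloor/(16k))$,*
$$J(u)-J(u^*)\le K_*^2\,\widehat S .$$

**Remark 5.3.** For $M$ independent copies of a system, $H$ is proportional to $M$ while $K_u$ and $K_*$ stay fixed. Under Assumption 2, parts 1 and 2 then recover the four conclusions of [NR, Proposition 5.7] on robustness for on-policy sampling. For products, that proposition gives robustness of the log-variance estimator under every sampling measure. This does not extend to interacting systems. In Proposition 4.3(2), sampling from $\mathbb P$ gives $Nr_{\log}^2\ge\frac12e^{d/8}-1$, by formula (A.7) below.

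## 6 Conclusion and outlook

The equivalences of [NR] are stable: under Lipschitz conditions, the excess cost is comparable to the errors in the other formulations, with constants independent of the dimension. The upper bound on the importance sampling variance alone needs a smallness condition, and that condition is exact.

Two questions remain open. Our results are in continuous time, and it would be useful to have them for the Euler scheme. Also, $K_*$ can be large in metastable problems. Proposition 3.1 shows that this is unavoidable if only $\kappa_{u^*}$ is known, but a logarithmic Sobolev constant of $\mathbb Q$ might give better bounds.

## A Appendix

### A.1 Proofs for Section 2

*Proof of Lemma 2.1.* We claim that for $v,w\in\mathcal U$,
$$\log\frac{d\mathbb P^w}{d\mathbb P^v}(X^v)=\int_0^T(w-v)(X^v)\cdot dW-\frac12\int_0^T|w-v|^2(X^v)\,dt.\tag{A.1}$$
Let $\mathcal E$ be the exponential of the right-hand side, and let $C_j$ be the set of paths that stay in the open ball of radius $j$. Girsanov's theorem for the stopped integrand, together with local uniqueness, gives
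$$\mathbb E[\mathcal E;\,X^v\in A\cap C_j]=\mathbb P^w(A\cap C_j)$$
for every Borel set $A$. Neither process explodes, so we may let $j\to\infty$. Since $\sigma$ has a continuous left inverse, $W$ and $\mathcal E$ are functions of $X^v$. This proves (A.1) and the equivalence of the measures.

Apply (A.1) with $w=u$ and with $w=0$, and subtract. This gives
$$\ell(X^v)=g(X_T^v)-Y_T^{u,v}+y_0+\log\mathcal Z,\tag{A.2}$$
so $S_v(u)=\mathrm{Var}_{\mathbb P^v}(\ell)$. The negative part of $\ell$ is $\mathbb P^u$-integrable, so we can take expectations with $v=u$. We obtain $H=J(u)+\log\mathcal Z$. The formula for $\delta(u)$ follows from $e^{-\mathcal W}d\mathbb P/d\mathbb P^u=\mathcal Ze^{-\ell}$.

If $u=-\sigma^\top\nabla U$, Itô's formula gives
$$U(X_T^u,T)-U(x_{\rm init},0)=\int_0^TR_U(X^u_t,t)\,dt+Y_T^{u,u}-y_0 .$$
Insert this into (A.2). ∎

*Proof of Lemma 2.7.* Take $w=w'=u$ and $y=0$ in (2.1). This gives $x\cdot(b+\sigma u)(x)\le C(1+|x|^2)$. As $\sigma$ is bounded, Itô's formula and Gronwall's lemma yield $\sup_t\mathbb E|X_t^u|^2<\infty$. Hence $\|\Delta(X^u)\|<\infty$. By (A.1),
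$$\ell(X^u)=\int_0^T\Delta(X^u)\cdot dW+\frac12\int_0^T|\Delta(X^u)|^2dt.\tag{A.3}$$
Together with Lemma 2.1, this proves (2.2).

*Equations with an added drift.* For $w\in\mathcal U$ and a progressively measurable $a$ with $\|a\|<\infty$, consider
$$dY=(b+\sigma w)(Y)\,dt+\sigma(Y)(a\,dt+dW),\qquad Y_0=x_{\rm init}.\tag{A.4}$$
Suppose first that $\int_0^T|a|^2dt$ is bounded. Then $W+\int_0^\cdot a\,dt$ is a Brownian motion under an equivalent measure. So (A.4) has a unique solution, whose law under that measure is $\mathbb P^w$. The original measure has relative entropy $\frac12\|a\|^2$ with respect to the new one. By data processing, the law $\mu$ of $Y$ satisfies $\mathrm{KL}(\mu|\mathbb P^w)\le\frac12\|a\|^2$. If $w=u$, then (A.3) under the new measure gives
$$\ell(Y)=\int_0^T\Delta(Y)\cdot(a\,dt+dW)+\frac12\int_0^T|\Delta(Y)|^2dt.\tag{A.5}$$

For general $a$, switch the drift off when $\int_0^t|a|^2ds$ reaches $j$. The resulting solutions are consistent, and almost surely they do not depend on $j$ for large $j$. This gives existence, uniqueness and (A.5). The entropy bound follows from lower semicontinuity, as in [18, Proposition 1].

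Equation (2.5) has the form (A.4), with added drift $(u-w)(X)+e$. It is therefore uniquely solvable.

*Proof of (2.6).* The drift of $X-Y$ is
$$b(X)-b(Y)+\sigma(Y)(w(X)-w(Y))+(\sigma(X)-\sigma(Y))u(X)-\sigma(Y)e .$$
By Itô's formula and (2.1), the drift of $|X-Y|^2$ is at most
$$2\kappa_w|X-Y|^2+2\bar\sigma|X-Y||e|.$$
Put $q(t)=(\mathbb E|e_t|^2)^{1/2}$ and $p(t)=\exp(-\int_0^t\kappa_w)$. Let $\tau$ be the exit time of $(X,Y)$ from a large ball, and let $z(t)$ be the $L^2(\Omega)$-norm of $p(t\wedge\tau)(X-Y)_{t\wedge\tau}$. The Cauchy–Schwarz inequality gives
$$z(t)^2\le2\int_0^tz\,p\,\bar\sigma q\,ds .$$
For $\eta>0$, the function $(\eta+2\int_0^tzp\bar\sigma q\,ds)^{1/2}$ thus has derivative at most $p\bar\sigma q$. Letting $\eta\to0$ gives $z(t)\le\int_0^tp\bar\sigma q\,ds$. Removing the stopping by Fatou's lemma, we find
$$\big(\mathbb E|\Delta(X_t)-\Delta(Y_t)|^2\big)^{1/2}\le(\mathcal V_{\kappa_w}q)(t).$$
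By Minkowski's inequality, the left-hand side of (2.6) is at most $\|(I+\mathcal V_{\kappa_w})q\|_{L^2(0,T)}\le K(\kappa_w)\|e\|$.

*Proof of (2.7).* By (2.6), both $\Delta(Y)$ and the process $a$ of the lemma have finite norm. With this $a$, the process $Y$ solves (A.4) with $u$ in place of $w$. This gives the entropy bound. Taking expectations in (A.5) gives the formula for $\mathbb E_\mu\ell$. ∎

### A.2 Proofs for Section 3

*Proof of Proposition 3.1.* Take $d=m=1$, $x_{\rm init}=0$, $f=g=0$, $\sigma=\bar\sigma(t)$ and $b(x,t)=\kappa_{u^*}(t)x$. Then $u^*=0$. Link the two one-sided constants by $\kappa_u=\kappa_{u^*}\pm\bar\sigma\lambda$. Use the upper sign when $\kappa_u$ is prescribed, and the lower sign otherwise. Put
$$B=\pm\mathcal V_{\kappa_u},\qquad A=I+B.$$

With the upper sign, $A=I+\mathcal V_\kappa$. With the lower sign, $A=(I+\mathcal V_\kappa)^{-1}$. Indeed, $y'=\kappa y+\bar\sigma a$ is equivalent to $y'=\kappa_uy+\bar\sigma(a+\lambda y)$, which shows that $\mathcal V_{\kappa_u}(I+\mathcal V_\kappa)=\mathcal V_\kappa$.

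If $\lambda\not\equiv0$, then $K>1$. In both cases $c\neq1$ is then an endpoint of the spectrum of $AA^\top$. Since $AA^\top-I$ is compact, there is a unit vector $h\in L^2(0,T)$ with $AA^\top h=ch$. It is continuous, because $(c-1)h=(B+B^\top+BB^\top)h$. If $\lambda\equiv0$, take a constant unit vector $h$.

Let $\bar x'=\kappa_{u^*}\bar x+\bar\sigma h$ with $\bar x(0)=0$, and define
$$u_n(x,t)=nh(t)\pm\lambda(t)\big(x-n\bar x(t)\big).$$
Assumption 2 holds with the stated data. Solving the linear SDE gives
$$u_n(X_t^{u_n},t)=nh(t)+\int_0^tB(t,s)\,dW_s,$$
where $B(t,s)$ is the kernel of $B$.

Choose an orthonormal eigenbasis $(\psi_j)$ of $A^\top A$ with eigenvalues $c_j$, such that $\psi_1=A^\top h/\sqrt c$ and $c_1=c$. The variables $\xi_j=\int_0^T\psi_j\,dW$ are independent standard Gaussians. The second-chaos part of (A.3) is half the double Wiener integral of the kernel of $B+B^\top+B^\top B=A^\top A-I$. Hence
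$$\ell(X^{u_n})=H_0+\frac{n^2}2+n\sqrt c\,\xi_1+\frac12\sum_j(c_j-1)(\xi_j^2-1),\qquad\sum_j(c_j-1)^2<\infty .$$
Integrating $e^{-\theta\ell}$ over $\xi_1$ gives (3.1). This integral diverges when $1-\theta+c\theta\le0$.

Wherever $\Lambda_0(\theta)<\infty$, it follows that $\Lambda_n(\theta)/H_n\to\Gamma_c(\theta)$. By Theorem 2.3, $\Lambda_0$ is finite in a neighbourhood of $[0,1]$, and wherever $H_0\Gamma_c$ is a finite upper bound for it. Since $S=\Lambda''(0)$ and $H'=\Lambda'(1)$, differentiating (3.1) gives $S_n/H_n\to2c$ and $H'_n/H_n\to1/c$. This proves the four listed claims.

Finally, let the data be constant with $\kappa\le0$. Then $\mathcal V_\kappa+\mathcal V_\kappa^\top$ has the positive semidefinite kernel $\lambda\bar\sigma e^{\kappa|t-s|}$. All singular values of $I+\mathcal V_\kappa$ are then at least $1$, so every $c_j$ lies between $1$ and $c$. The expansion above now shows that $\Lambda_0(\theta)<\infty$ whenever $1-\theta+c\theta>0$. ∎

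### A.3 Proofs for Section 4

*Proof of Lemma 4.1.* For $|\theta|\le1/(2K_u^2)$, inequality (2.3) gives
$$\log\mathbb E_{\mathbb P^u}e^{-\theta(\ell-H)}\le\frac{K_u^2H\theta^2}{1+(K_u^2-1)\theta}\le2K_u^2H\theta^2 .$$
Choose $\theta^{-2}=2K_u^2(H+2K_u^2)$. This $\theta$ is in the permitted range, and the right-hand side is at most $1$. Since $e^x-1\le2x$ on $[0,1]$,
$$\frac{\theta^4\mu_4}{24}\le\mathbb E_{\mathbb P^u}\cosh\big(\theta(\ell-H)\big)-1\le4K_u^2H\theta^2 .$$
Thus $\mu_4\le192K_u^4H(H+2K_u^2)$. Now use $S^2\ge4K_*^{-4}H^2$. ∎

*Proof of Proposition 4.2.* Let $M=\int_0^T\phi(X^u)\cdot dW$. From Problem 3,
$$Y_T^{u,u}-Y_T^{u+\varepsilon\phi,u}=\varepsilon M-\frac{\varepsilon^2}2\int_0^T|\phi(X^u)|^2dt.\tag{A.6}$$
Hence $G(\phi)=\mathrm{Cov}(\ell(X^u),M)$. In the Brownian filtration, write $\ell(X^u)=H+\int_0^T\zeta\cdot dW$. Then $\|\zeta\|^2=S$ and $G(\phi)=\mathbb E\int_0^T\zeta\cdot\phi(X^u)\,dt$. It remains to approximate $\zeta$ by processes of the form $\phi(X^u)$.

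Let $\ell_{[t,T]}$ denote the right-hand side of (A.3) with integrals restricted to $[t,T]$. It is a function of $X_t^u$ and the increments of $W$ after time $t$. Therefore
$$\mathbb E\Big[\int_t^{t+\eta}\zeta_s\,ds\,\Big|\,\mathcal F_t\Big]=\mathbb E\big[(W_{t+\eta}-W_t)\,\ell_{[t,T]}\,\big|\,\mathcal F_t\big]$$
is a function of $X_t^u$. Divide by $\eta$ and apply Lebesgue differentiation in $L^2(\Omega)$. This shows that $\zeta_t=\mathbb E[\zeta_t|X_t^u]$ for almost every $t$.

Thus $\zeta_t=z(X^u_t,t)$, where $z$ is square integrable for the occupation measure of $(X_t^u,t)$. Since $C_b^1$ is dense in this $L^2$-space, $\|G\|^2=S$. The other claims follow from Theorem 2.3(a) and Proposition 3.1. ∎

*Proof of Proposition 4.3.* 1. The bound on $D_v$ follows by squaring the density in (A.1), since a stochastic exponential has mean at most one. For the main inequality we may assume that $D_v$ and $S_v(u)$ are finite. By Cauchy–Schwarz,
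$$\mathbb E_{\mathbb P^u}|\ell-H|\le2\,\mathbb E_{\mathbb P^u}|\ell-\mathbb E_{\mathbb P^v}\ell|\le2\sqrt{D_vS_v(u)} .$$
Hölder's inequality gives $S^3\le\mu_4\,(\mathbb E_{\mathbb P^u}|\ell-H|)^2$. By Lemma 4.1, $S\le4kD_vS_v(u)$. Combine this with $H\le\frac12K_*^2S$.

2. Take $b=0$, $\sigma=I$, $f=0$, $x_{\rm init}=0$ and $g(x)=-\sum_ix_i$. Then $u^*=(1,\dots,1)$. Choose a smooth function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\chi''\le1$, with $\chi''=1$ on $[1,\infty)$. Then
$$\tfrac12(y-1)_+^2\le\chi(y)\le\tfrac12y_+^2 .$$
Put $s=\sqrt d/2$ and $z(x)=d^{-1/2}\sum_ix_i$. Let $u$ be the optimal control for the terminal cost $g+\chi(z-s)$. By Example 2.6, the Hessian of the corresponding value function lies between $0$ and $I$. So we may take $\lambda=1$ and $\kappa_u=\kappa_{u^*}=0$.

With $\xi=\chi(z(X_1)-s)$ we have $\ell=-\xi-\log\mathbb E_{\mathbb Q}e^{-\xi}$. Under $\mathbb Q$, the variable $z(X_1)-s$ has law $\mathcal N(s,1)$. Jensen's inequality and a Gaussian integral give
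$$H'=\mathbb E_{\mathbb Q}\xi+\log\mathbb E_{\mathbb Q}e^{-\xi}\ge\tfrac12(s-1)_+^2-\tfrac14s^2-\tfrac12\log2=\tfrac d{16}-O(\sqrt d).$$
Since $K_*^2\le(1+2/\pi)^2<3$, Theorem 2.3(c) gives $H\ge d/48$ for large $d$.

Under $\mathbb P$, the variable $z(X_1)$ is standard Gaussian. Hence
$$0<S_0(u)=\mathrm{Var}_{\mathbb P}(\xi)\le\frac1{4\sqrt{2\pi}}\int_0^\infty y^4e^{-(y+s)^2/2}dy\le e^{-d/8}.$$
The variable $\xi$ vanishes outside $E=\{z(X_1)>s\}$, and $p=\mathbb P(E)\le\frac12e^{-d/8}$. From $(\mathbb E_{\mathbb P}\xi)^2\le p\,\mathbb E_{\mathbb P}\xi^2$ we get $(1-p)(\mathbb E_{\mathbb P}\xi)^2\le p\,\mathrm{Var}_{\mathbb P}(\xi)$. Thus $E$ contributes at least half of the variance of $\xi$. By Cauchy–Schwarz, the kurtosis is at least $1/(4p)\ge\frac12e^{d/8}$. ∎

### A.4 Proofs for Section 5

We use the standard formula for the unbiased sample covariance $\widehat C$ of a pair of variables with central moments $m_{ij}$:
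$$N\,\mathrm{Var}\,\widehat C=m_{22}-\frac{N-2}{N-1}m_{11}^2+\frac{m_{20}m_{02}}{N-1}.\tag{A.7}$$
For a sample variance, it says that $Nr^2$ equals the kurtosis minus $(N-3)/(N-1)$.

*Proof of Proposition 5.1.* By scaling, assume $[\phi]=1$. By (A.6), $\widehat G(\phi)$ is the sample covariance of $\ell(X^u)$ and $M$. The quadratic variation of $M$ is at most $1$. So $\mathbb EM^2\le1$, and the event $\{M^2>y\}$ has probability at most $2e^{-y/2}$. Integrating this tail bound gives $\mathbb E(M^2-s)_+^2\le16e^{-s/2}$ for $s\ge0$. By Lemma 4.1,
$$m_{22}\le sS+\sqrt{\mu_4}\,\big(\mathbb E(M^2-s)_+^2\big)^{1/2}\le S\big(s+4\sqrt k\,e^{-s/4}\big).$$
Choose $s=2\log k$ and apply (A.7), with $m_{20}m_{02}\le S=\|G\|^2$. ∎

*Proof of Proposition 5.2.* Expectations in this proof are taken under $\mathbb P^u$.

1. The first bound follows from (A.7) and Lemma 4.1. The second follows from $Nr_{\rm RE}^2=S/H^2$ and Theorem 2.3(a).

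2. Let $\rho=e^{-\ell}$. Since $\mathbb E|\rho-1|\le2$, Hölder's inequality gives $\mathbb E(\rho-1)^4\ge\delta(u)^6/4$. By (A.7), $Nr_{\rm Var}^2\ge\delta(u)^2/4-1$. Theorem 2.3(d) gives $\delta(u)^2\ge e^{H/K_u^2}-1$, which proves the first bound.

For the second, the Cauchy–Schwarz and Markov inequalities give
$$(H')^2\le\big(\mathbb E[\rho\log\rho;\,\rho>1]\big)^2\le\mathbb E(\rho\log\rho)^2\;\mathbb P^u(\rho>1)\le\mathbb E(\rho\log\rho)^2\,e^{\Lambda(\theta_0)} .$$
Now use (2.11) and $Nr_{\rm CE}^2=\mathbb E(\rho\log\rho)^2/(H')^2-1$.

3. The estimator $\widehat S$ is a U-statistic with kernel $h=\frac12(\ell_1-\ell_2)^2\ge0$. We have $\mathbb Eh=S$ and $\mathbb Eh^2=\frac12(\mu_4+3S^2)\le2\mu_4$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb Ee^{-sh}\le\exp(-sS+s^2\mu_4)\qquad(s\ge0).$$
Let $n=\lfloor N/2\rfloor$. Following Hoeffding [16], write $\widehat S$ as an average, over permutations of the sample, of means of $n$ independent copies of $h$. Jensen's inequality gives $\mathbb Ee^{-ns\widehat S}\le(\mathbb Ee^{-sh})^n$.

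By Markov's inequality with $s=S/(4\mu_4)$, the event $\{\widehat S\le S/2\}$ has probability at most $\exp(-nS^2/(16\mu_4))\le e^{-n/(16k)}$. Outside this event, $H\le\frac12K_*^2S\le K_*^2\widehat S$. ∎
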